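\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\fw}[1]{\overrightarrow{#1}}
\newcommand{\bw}[1]{\overleftarrow{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\toP}{\rightarrow_{\mathbb{P}}}

\begin{document}

\begin{center}
{\Large \textbf{A Short Proof of the Central Limit Theorem for the Two-Filter Estimate of the Marginal Likelihood}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This note gives a short, self-contained proof of unbiasedness and of a central limit theorem (CLT) for the $\mathcal{O}(N)$ two-filter estimate of the marginal likelihood of a hidden Markov model, due to Persing and Jasra \cite{pj}. The interaction between the two filters is controlled by applying an elementary one-filter variance bound twice. No mixing condition and no earlier limit theorem for particle systems is used. The result contains the theorem of \cite{pj} as stated there, and also corrects it: one of its hypotheses cannot hold for large $N$, and once this is repaired the asymptotic variance has a third term, which we compute.
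\end{abstract}

\section{Introduction}

A hidden Markov model consists of a Markov chain $\{X_n\}_{n\geq 0}$ in $\mathbb{R}^{d_x}$, started at a point $x_0$ and with transition density $f_\theta(x_n|x_{n-1})$, together with observations $\{Y_n\}_{n\geq 1}$ that are independent given the chain and have densities $g_\theta(y_n|x_n)$. Densities are taken w.r.t.~$\sigma$-finite dominating measures. We fix an arbitrary parameter $\theta$ and data $y_{1:T}$, drop $\theta$ from the notation, and put $g_n(x)=g_\theta(y_n|x)$. The quantity to be estimated is the marginal likelihood
\begin{equation}\label{eq:p}
p=p_\theta(y_{1:T})=\int\prod_{n=1}^T f(x_n|x_{n-1})g_n(x_n)\,dx_{1:T}\in(0,\infty).
\end{equation}

Sequential Monte Carlo (SMC) gives an unbiased and asymptotically normal estimate of $p$ from one forward pass with $N$ particles; see \cite{delmoral}. Following the smoothers of \cite{briers,fwt}, Persing and Jasra \cite{pj} run two independent filters, from the two ends of the data, and join them at a time $t$ by $N$ further draws. Their Theorem 2.1 asserts that the resulting estimate is unbiased and satisfies a CLT. (All references to \cite{pj} are to the arXiv version.)

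What separates this from the one-filter theory is a remainder that is bilinear in the errors of the two filters. In \cite{pj} it is bounded using a telescoping expansion, the Marcinkiewicz--Zygmund inequality and the non-asymptotic theorem of \cite{cerou}, under a mixing condition; the linear terms are handled by the CLT of \cite{delmoral}. The closest later work is \cite{nlm}, on normalized two-filter estimates. Its authors note that their deviation inequality does not control the remainder, and they obtain a CLT through the theory of weighted samples of \cite{dm}. Products of independent particle approximations are also analysed in \cite{chj}, by martingale expansions and laws of large numbers for multiple sums, and in \cite{kcj}, for general trees, through bounds on products of particle errors. The present note does the following:
\begin{enumerate}
\item It bounds the remainder in one line, display \eqref{eq:key}. The point is to bound the variance of one filter by the $\mathbb{L}_2$ norm of the test function rather than by its supremum, since a bound of that form can be iterated.
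\item It deduces the theorem from first principles, assuming only upper bounds.
\item It identifies a term missing from the variance in \cite{pj}. The term vanishes under the hypothesis printed there, but that hypothesis fails for all large $N$. Under its natural repair the printed variance is in general too small.
\end{enumerate}
Several ingredients are standard. The one-filter unbiasedness and CLT are in \cite{delmoral}, and we reprove them by induction with conditional characteristic functions, as in \cite{chopin}. Variance bounds for SMC in integral norms appear in \cite{schweizer}. The splitting into two linear terms and a remainder is that of Hoeffding \cite{hoeffding} for $U$-statistics, and is used in \cite{pj,nlm}. For smoothing estimates, the counterpart of the missing term is present in \cite[Theorem 5]{nlm}.

Section \ref{sec:main} defines the estimate and states the theorem. Section \ref{sec:examples} computes the additional variance and gives a counterexample to the two-term formula, and Section \ref{sec:discussion} concludes. The whole proof is in the appendix.

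\section{SMC and Generalized Two-Filter Smoothing}\label{sec:main}

\subsection{SMC Algorithm}\label{sec:smc}

Both filters are instances of one scheme. Take a probability $M_1$, Markov kernels $M_2,M_3,\dots$ and weight functions $W_1,W_2,\dots$ with values in $[0,\infty)$. All functions in this note are measurable.
\begin{itemize}
\item Step 1: Draw $\zeta_1^1,\dots,\zeta_1^N$ independently from $M_1$.
\item Step $n\geq 2$: Independently for each $i$, select $j$ with probability proportional to $W_{n-1}(\zeta_{n-1}^j)$ (uniformly if all these weights vanish) and draw $\zeta_n^i$ from $M_n(\zeta_{n-1}^j,\cdot)$.
\end{itemize}
Write $Q_n\varphi=W_{n-1}\,M_n\varphi$ and $Q_{k,n}=Q_{k+1}\cdots Q_n$, with $Q_{n,n}$ the identity. The Feynman--Kac measures and their particle approximations are
$$
\gamma_n(\varphi)=M_1(Q_{1,n}\varphi),\qquad
\gamma_n^N(\varphi)=\bigg[\prod_{k=1}^{n-1}\frac1N\sum_{j=1}^N W_k(\zeta_k^j)\bigg]\frac1N\sum_{i=1}^N\varphi(\zeta_n^i).
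$$
For bounded weights and bounded $\varphi$, set
\begin{equation}\label{eq:sigma_n}
\sigma_n^2(\varphi)=\sum_{k=1}^n\Big\{\gamma_k(1)\,\gamma_k\big([Q_{k,n}\varphi]^2\big)-\gamma_n(\varphi)^2\Big\}.
\end{equation}
With $\eta_k=\gamma_k/\gamma_k(1)$, the $k$th summand is $\gamma_k(1)^2\eta_k([Q_{k,n}\varphi-\eta_k(Q_{k,n}\varphi)]^2)$, the form used in \cite{pj}.

\subsection{Generalized Two-Filter Smoothing}

Fix $2\leq t\leq T-1$. In each filter a particle is a pair, consisting of the state inherited from its parent and a new state drawn from a proposal density $q_n$. The forward filter visits the times $n=1,\dots,t-1$, with weights
$$
\fw{W}_n(x_{n-1},x_n)=\frac{g_n(x_n)f(x_n|x_{n-1})}{q_n(x_n|x_{n-1})}.
$$
The backward filter is independent of it and visits $n=T,\dots,t+1$. It uses artificial densities $\xi_n$ and weights
$$
\bw{W}_n(x_{n+1},x_n)=\frac{\xi_n(x_n)g_n(x_n)f(x_{n+1}|x_n)}{\xi_{n+1}(x_{n+1})q_n(x_n|x_{n+1})},
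$$
where $x_{T+1}$ is a fixed dummy point and $f(x_{T+1}|\cdot)=\xi_{T+1}=1$. The usual support conditions of importance sampling are in force: a proposal density or selection probability is positive wherever the quantity it divides is, and $\xi_n(x)>0$ whenever $y_{n:T}$ has positive density given $X_n=x$. A ratio with zero denominator is read as $0$.

Let $\fw{\zeta}^i,\fw{\gamma},\fw{\gamma}^N,\fw{\sigma}^2$ be the objects of Section \ref{sec:smc} at the last step of the forward filter. Define $\bw{\zeta}^j,\bw{\gamma},\bw{\gamma}^N,\bw{\sigma}^2$ likewise, and put
$$
\Gamma=\fw{\gamma}\otimes\bw{\gamma},\qquad\Gamma^N=\fw{\gamma}^N\otimes\bw{\gamma}^N.
$$
For $u=(x_{t-2},x_{t-1})$ and $w=(x_{t+2},x_{t+1})$ let
$$
G(u,w,x_t)=\fw{W}_{t-1}(u)\bw{W}_{t+1}(w)\frac{f(x_t|x_{t-1})g_t(x_t)f(x_{t+1}|x_t)}{\xi_{t+1}(x_{t+1})},\qquad
H(u,w)=\int G(u,w,x_t)\,dx_t.
$$
When $\Gamma(H)$ is written as an integral over $x_{1:T}$, the proposals cancel and the $\xi_n$ telescope, leaving \eqref{eq:p}. This is the two-filter identity of \cite{briers}:
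\begin{equation}\label{eq:identity}
\Gamma(H)=p.
\end{equation}

\subsection{The Estimate of the Marginal Likelihood}

Let $\mathscr{F}^N$ be the $\sigma$-field generated by the two filters. Let $(\fw{\beta}^i)$ and $(\bw{\beta}^j)$ be $\mathscr{F}^N$-measurable probability vectors on $\{1,\dots,N\}$, and let $q_t(x_t|u,w)$ be a proposal density. Independently for $l=1,\dots,N$, draw a pair $(i,j)$ with probability $\fw{\beta}^i\bw{\beta}^j$, draw $X_t^l$ from $q_t(\cdot|\fw{\zeta}^i,\bw{\zeta}^j)$, and compute $U^l$ below. The estimate \cite[eq.~(3)]{pj} is $p^N$:
\begin{equation}\label{eq:estimate}
U^l=\frac{\Gamma^N(1)\,G(\fw{\zeta}^i,\bw{\zeta}^j,X_t^l)}{N^2\fw{\beta}^i\bw{\beta}^j\,q_t(X_t^l|\fw{\zeta}^i,\bw{\zeta}^j)},\qquad
p^N=\frac1N\sum_{l=1}^N U^l.
\end{equation}
Given $\mathscr{F}^N$ the $U^l$ are i.i.d. Summing over $(i,j)$ and integrating over $x_t$ gives
\begin{equation}\label{eq:condmean}
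\E[U^l|\mathscr{F}^N]=\Gamma^N(H).
\end{equation}
We write $V_N=\Var(U^1|\mathscr{F}^N)$.

\subsection{Unbiasedness and Central Limit Theorem}

Assumption (A1) of \cite{pj} has three parts. Each weight function satisfies $\sup_{x,y}W(x)/W(y)<\infty$. There are constants $0<\underline{C}<\overline{C}<\infty$ between which lie $f$, $g_n$, $\xi_n$, $q_t$ and all the $\fw{\beta}^i$ and $\bw{\beta}^j$. Finally, the backward proposals satisfy a two-step mixing condition. We shall need only the following.
\begin{itemize}
\item[\textbf{(B)}] The weight functions and $H$ are bounded, and the $U^l$ are bounded by a constant independent of $N$.
\end{itemize}
For a function $F(u,w)$ write $\fw{F}(u)=\bw{\gamma}(F(u,\cdot))$ and $\bw{F}(w)=\fw{\gamma}(F(\cdot,w))$. The asymptotic variance given in \cite{pj} is
$$
\sigma_{t,T}^2=\fw{\sigma}^2(\fw{H})+\bw{\sigma}^2(\bw{H});
$$
in the notation of that paper, $H=\fw{W}_{t-1}\bw{W}_{t+1}^{\xi}I_{gf}$. Below, $\Rightarrow$ and $\toP$ denote convergence in distribution and in probability as $N\to\infty$, and $\mathcal{N}(0,0)$ is the point mass at $0$.

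\begin{theorem}\label{theo:clt}
For every $N$ and $\theta$, $\E[p^N]=p$. If (B) holds, then
\begin{equation}\label{eq:clt1}
\sqrt{N}\big(\Gamma^N(H)-p\big)\Rightarrow\mathcal{N}(0,\sigma_{t,T}^2),
\end{equation}
and if in addition $V_N\toP v$ for a constant $v$, then
\begin{equation}\label{eq:clt2}
\sqrt{N}(p^N-p)\Rightarrow\mathcal{N}(0,\sigma_{t,T}^2+v).
\end{equation}
Assumption (A1), with constants independent of $N$, implies (B) and $V_N\toP 0$. It therefore gives \eqref{eq:clt2} with $v=0$, which is the CLT of \cite[Theorem 2.1]{pj}.
\end{theorem}

\begin{rem}\label{rem:A1}
The last assertion is only formal. The $\fw{\beta}^i$ sum to one, so $\fw{\beta}^i\geq\underline{C}$ forces $N\leq1/\underline{C}$. It is this bound that makes the final draws negligible in \cite{pj}. The natural repair is to ask for $N\fw{\beta}^i\geq\underline{C}$ and $N\bw{\beta}^j\geq\underline{C}$ instead. Then (B) still holds, by \eqref{eq:Ubound} below, but the limit $\mathcal{N}(0,\sigma_{t,T}^2)$ for $\sqrt{N}(p^N-p)$ is false in general, as Section \ref{sec:examples} shows.
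\end{rem}

\begin{rem}
No conclusion of that form is lost by our condition on $V_N$: under (B), $\sqrt{N}(p^N-p)\Rightarrow\mathcal{N}(0,\sigma_{t,T}^2)$ holds only if $V_N\toP0$. Indeed, suppose that this CLT holds. The pairs $(\sqrt{N}(\Gamma^N(H)-p),V_N)$ are tight; let $(Z,V)$ be a subsequential limit in law. Then $Z\sim\mathcal{N}(0,\sigma_{t,T}^2)$ and $V\geq0$ is bounded. By \eqref{eq:cf} below, $\E[\exp(\mathrm{i}\lambda Z-\lambda^2V/2)]=\exp(-\lambda^2\sigma_{t,T}^2/2)$ for all $\lambda$. Differentiating twice at $0$ gives $\E[V]=0$.
\end{rem}

\section{Examples}\label{sec:examples}

\subsection{The Variance for the Usual Selection Probabilities}

Suppose, as in \cite{fwt}, that $\fw{\beta}^i\propto\fw{b}(\fw{\zeta}^i)$ and $\bw{\beta}^j\propto\bw{b}(\bw{\zeta}^j)$, with $\fw{b}$ and $\bw{b}$ positive and bounded. Put $b(u,w)=\fw{b}(u)\bw{b}(w)$ and $\omega=G/(b\,q_t)$, and assume that $\omega$ and the weights are bounded. For uniform selection, or selection proportional to the last weights, this follows from the parts of (A1) that do not concern $\beta$.

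Now $U^l=\Gamma^N(b)\,\omega(\fw{\zeta}^i,\bw{\zeta}^j,X_t^l)$ and $H=b\int\omega\,q_t\,dx_t$, so (B) holds. The function $J=\int G\omega\,dx_t$ is bounded, and the calculation giving \eqref{eq:condmean} also gives $\E[(U^1)^2|\mathscr{F}^N]=\Gamma^N(b)\Gamma^N(J)$. By \eqref{eq:product} below, $\Gamma^N(F)\toP\Gamma(F)$ for every bounded $F$. Hence
$$
V_N=\Gamma^N(b)\Gamma^N(J)-\Gamma^N(H)^2\ \toP\ v=\Gamma(b)\Gamma(J)-p^2,
$$
and \eqref{eq:clt2} holds with this $v$.

This $v$ is the variance of $\Gamma(b)\,\omega$ under the probability proportional to $b\,q_t\,d\Gamma\,dx_t$. If it vanishes, then $H$ is $\Gamma$-a.e.\ proportional to $b$, so $H\,d\Gamma/p$ is a product measure. That measure is the law of $(u,w)$ given $y_{1:T}$. Thus $v>0$, whatever the proposal $q_t$, unless $X_{t-1}$ and $X_{t+1}$ are independent given $y_{1:T}$.

\subsection{A Counterexample to the Two-Term Variance}

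Let $T=5$ and $t=3$, and let the dominating measures be the uniform law on $[0,1]$. Take $f=g_n=\xi_n=1$, $q_n=1$ for $n\neq t$, and $\fw{\beta}^i=\bw{\beta}^j=1/N$. Let $q_t$ equal $1/2$ for $x_t\leq1/2$ and $3/2$ for $x_t>1/2$. Then (A1) holds with the repair of Remark \ref{rem:A1}. It also holds as printed, if its constants are allowed to depend on $N$.

All weights equal $1$ and $H=1$, so $p=1$ and $\sigma_{t,T}^2=0$. However, the $U^l=1/q_t(X_t^l)$ are i.i.d., equal to $2$ with probability $1/4$ and to $2/3$ otherwise. Therefore $\sqrt{N}(p^N-p)\Rightarrow\mathcal{N}(0,1/3)$.

\section{Discussion}\label{sec:discussion}

The estimate has three sources of error of order $N^{-1/2}$: the forward filter, the backward filter and the draws that join them. By \eqref{eq:clt1}, the variance in \cite{pj} is correct for the conditional mean $\Gamma^N(H)$, whose evaluation involves all $N^2$ pairs. Under (B) it is also correct if the last step averages $L$ draws with $L/N\to\infty$, because then $N\E[(p^N-\Gamma^N(H))^2]=N\E[V_N]/L\to0$. A possible need for such oversampling is mentioned in \cite[Section 4]{chj}. The constants in our proof may grow exponentially with $T$. This is harmless for a CLT at fixed $T$, but control of the variance as $T$ grows requires stability arguments such as those of \cite{cerou}.

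\appendix

\section{Proof of the CLT}

The proof uses two facts, established afterwards. Lemma \ref{lem:filter} concerns a single filter, and Lemma \ref{lem:step} a single round of sampling.

\begin{proof}[Proof of Theorem \ref{theo:clt}]
Independence of the filters, Lemma \ref{lem:filter}(i) and Tonelli's theorem give $\E[\Gamma^N(H)]=\Gamma(H)$. By \eqref{eq:identity} and \eqref{eq:condmean}, $\E[p^N]=p$.

Assume (B), and let $F(u,w)$ be bounded. With $\fw{\Delta}=\fw{\gamma}^N-\fw{\gamma}$ and $\bw{\Delta}=\bw{\gamma}^N-\bw{\gamma}$, bilinearity gives
$$
\Gamma^N(F)-\Gamma(F)=\fw{\Delta}(\fw{F})+\bw{\Delta}(\bw{F})+\fw{\Delta}(\psi),\qquad\psi(u)=\bw{\Delta}(F(u,\cdot)).
$$
The function $\psi$ is bounded and depends only on the backward filter. Apply Lemma \ref{lem:filter}(ii) to the forward filter, conditionally on the backward one, and then to the backward filter for each fixed $u$. For a constant $C$ independent of $N$,
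\begin{equation}\label{eq:key}
\E\big[\fw{\Delta}(\psi)^2\big]\leq\frac{C}{N}\int\fw{\gamma}(du)\,\E[\psi(u)^2]\leq\frac{C^2}{N^2}\,\Gamma(F^2).
\end{equation}
So $\sqrt{N}\fw{\Delta}(\psi)\toP0$. The other two terms are independent, and Lemma \ref{lem:filter}(iii) applies to each. Therefore
\begin{equation}\label{eq:product}
\sqrt{N}\big(\Gamma^N(F)-\Gamma(F)\big)\Rightarrow\mathcal{N}\big(0,\fw{\sigma}^2(\fw{F})+\bw{\sigma}^2(\bw{F})\big).
\end{equation}
The case $F=H$ is \eqref{eq:clt1}. Lemma \ref{lem:step}, with $m_N=\Gamma^N(H)$ and $v_N=V_N$, then gives \eqref{eq:clt2}.

Finally assume (A1). The ratio condition bounds the weights, and hence $\Gamma^N(1)$. The bounds on $f$, $g_t$ and $\xi_{t+1}$ make $G$ at most a constant times $f(x_t|x_{t-1})$, so $G$ and $H$ are bounded. As $q_t\geq\underline{C}$, there is a constant $C'$ such that
\begin{equation}\label{eq:Ubound}
0\leq U^l\leq\frac{C'}{N^2\min_{i,j}\fw{\beta}^i\bw{\beta}^j}.
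\end{equation}
The lower bound on $\beta$ in (A1) thus yields (B) and $V_N=\mathcal{O}(N^{-4})$.
\end{proof}

\begin{lem}\label{lem:filter}
Consider the scheme of Section \ref{sec:smc}.
\begin{enumerate}
\item[(i)] For every $\varphi\geq0$, $\E[\gamma_n^N(\varphi)]=\gamma_n(\varphi)$.
\end{enumerate}
If the weights are bounded by $c\geq1$ and $\varphi$ is bounded, then also
\begin{enumerate}
\item[(ii)] $N\,\E[(\gamma_n^N(\varphi)-\gamma_n(\varphi))^2]\leq n\,c^{n-1}\gamma_n(\varphi^2)$;
\item[(iii)] $\sqrt{N}(\gamma_n^N(\varphi)-\gamma_n(\varphi))\Rightarrow\mathcal{N}(0,\sigma_n^2(\varphi))$.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $n$. To start it, let $\gamma_0^N=\gamma_0$ be a point mass, $Q_1(x,\cdot)=M_1$ and $\sigma_0^2=0$, so that all claims are trivial for $n=0$.

Condition on the first $n-1$ steps. Then $\gamma_n^N(1)=\gamma_{n-1}^N(Q_n1)$ is known and, unless it is zero, the $\zeta_n^i$ are i.i.d.\ with law $\gamma_{n-1}^NQ_n/\gamma_n^N(1)$. Hence $\gamma_n^N(\varphi)$ is the average of the conditionally i.i.d.\ variables $\gamma_n^N(1)\varphi(\zeta_n^i)$. Their conditional mean and, in the bounded case, conditional variance are
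$$
m_N=\gamma_{n-1}^N(Q_n\varphi),\qquad v_N=\gamma_{n-1}^N(Q_n1)\,\gamma_{n-1}^N(Q_n(\varphi^2))-m_N^2.
$$
These formulae also hold when $\gamma_n^N(1)=0$, since everything then vanishes. As $\gamma_n=\gamma_{n-1}Q_n$, the first formula proves (i). In the bounded case (i) extends to signed $\varphi$ by linearity.

For (ii), note that $\gamma_{n-1}^N(Q_n1)\leq c^{n-1}$ and that $[Q_n\varphi]^2\leq c\,Q_n(\varphi^2)$ by Cauchy--Schwarz. Thus
\begin{align*}
N\Var(\gamma_n^N(\varphi))&=N\Var(m_N)+\E[v_N]\\
&\leq(n-1)c^{n-2}\gamma_{n-1}([Q_n\varphi]^2)+c^{n-1}\gamma_n(\varphi^2)\leq n\,c^{n-1}\gamma_n(\varphi^2).
\end{align*}

For (iii), claim (ii) at step $n-1$ gives $v_N\toP\gamma_n(1)\gamma_n(\varphi^2)-\gamma_n(\varphi)^2$. Claim (iii) at step $n-1$ gives $\sqrt{N}(m_N-\gamma_n(\varphi))\Rightarrow\mathcal{N}(0,\sigma_{n-1}^2(Q_n\varphi))$. By Lemma \ref{lem:step} the two variances add, and by \eqref{eq:sigma_n} their sum is $\sigma_n^2(\varphi)$.
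\end{proof}

\begin{lem}\label{lem:step}
For each $N$, let $S_N$ be the average of $N$ random variables that, given a $\sigma$-field $\mathscr{G}^N$, are i.i.d.\ with mean $m_N$ and variance $v_N$. Suppose that they are bounded by a constant independent of $N$. Then for all real $m$ and $\lambda$,
\begin{equation}\label{eq:cf}
\E\big[e^{\mathrm{i}\lambda\sqrt{N}(S_N-m)}\big]=\E\big[e^{\mathrm{i}\lambda\sqrt{N}(m_N-m)}e^{-\lambda^2v_N/2}\big]+\mathcal{O}(N^{-1/2}).
\end{equation}
In particular, if $\sqrt{N}(m_N-m)\Rightarrow\mathcal{N}(0,s^2)$ and $v_N\toP v$ for a constant $v$, then $\sqrt{N}(S_N-m)\Rightarrow\mathcal{N}(0,s^2+v)$.
\end{lem}

\begin{proof}
Let $U$ be one of the variables. By Taylor's formula, both
$$
a=\E\big[e^{\mathrm{i}\lambda(U-m_N)/\sqrt{N}}\,\big|\,\mathscr{G}^N\big]\qquad\text{and}\qquad a'=e^{-\lambda^2v_N/(2N)}
$$
equal $1-\lambda^2v_N/(2N)+\mathcal{O}(N^{-3/2})$, with a non-random implied constant. Both have modulus at most $1$, so $|a^N-(a')^N|\leq N|a-a'|=\mathcal{O}(N^{-1/2})$. Since $a^N=\E[e^{\mathrm{i}\lambda\sqrt{N}(S_N-m_N)}|\mathscr{G}^N]$, this proves \eqref{eq:cf}. Under the last hypotheses, bounded convergence lets us replace $v_N$ by $v$ in \eqref{eq:cf}. The right-hand side then tends to $e^{-\lambda^2(s^2+v)/2}$, and L\'evy's continuity theorem completes the proof.
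\end{proof}

\begin{thebibliography}{99}

\bibitem{briers} {\sc Briers}, M., {\sc Doucet}, A. \& {\sc Maskell}, S. (2010). Smoothing algorithms for state-space models. \emph{Ann. Inst. Statist. Math.}, {\bf 62}, 61--89.

\bibitem{cerou} {\sc C\'erou}, F., {\sc Del Moral}, P. \& {\sc Guyader}, A. (2011). A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 47}, 629--649.

\bibitem{chj} {\sc Chan}, H. P., {\sc Heng}, C. W. \& {\sc Jasra}, A. (2014). Theory of parallel particle filters for hidden Markov models. arXiv:1409.4160.

\bibitem{chopin} {\sc Chopin}, N. (2004). Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. \emph{Ann. Statist.}, {\bf 32}, 2385--2411.

\bibitem{delmoral} {\sc Del Moral}, P. (2004). \emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}. Springer: New York.

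\bibitem{dm} {\sc Douc}, R. \& {\sc Moulines}, E. (2008). Limit theorems for weighted samples with applications to sequential Monte Carlo methods. \emph{Ann. Statist.}, {\bf 36}, 2344--2376.

\bibitem{fwt} {\sc Fearnhead}, P., {\sc Wyncoll}, D. \& {\sc Tawn}, J. (2010). A sequential smoothing algorithm with linear computational cost. \emph{Biometrika}, {\bf 97}, 447--464.

\bibitem{hoeffding} {\sc Hoeffding}, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, {\bf 19}, 293--325.

\bibitem{kcj} {\sc Kuntz}, J., {\sc Crucinio}, F. R. \& {\sc Johansen}, A. M. (2021). The divide-and-conquer sequential Monte Carlo algorithm: theoretical properties and limit theorems. arXiv:2110.15782.

\bibitem{nlm} {\sc Nguyen}, T. N. M., {\sc Le Corff}, S. \& {\sc Moulines}, E. (2016). On the two-filter approximations of marginal smoothing distributions in general state space models. arXiv:1605.08534.

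\bibitem{pj} {\sc Persing}, A. \& {\sc Jasra}, A. (2012). Marginal likelihood computation for hidden Markov models via generalized two-filter smoothing. arXiv:1209.0185.

\bibitem{schweizer} {\sc Schweizer}, N. (2012). Non-asymptotic error bounds for sequential MCMC and stability of Feynman--Kac propagators. arXiv:1204.2382.

\end{thebibliography}

\end{document}
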